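# Every Rational Markov Jump Linear System Has a Long-Run Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based stability operators for Markov jump linear systems (MJLS) say little about initial states whose moments diverge. We show that a more basic long-run quantity remains available. If the state matrices have rational or algebraic entries, or are all invertible, then from every initial state the Cesàro averages of the state distribution converge weakly, with mass allowed at a point at infinity. No stability, tightness or irreducibility is assumed. The limit is explicit, and in the critical case the escaping mass is a Brownian last-passage probability. Consequently, every step-bounded PCTL formula has a long-run frequency, provided the limit gives no mass to the boundaries of its polytopes. For rational systems, the limit is computable from finite advice that does not depend on the initial state. Neither the hypothesis on the matrices, nor the boundary condition, nor the advice can simply be dropped.

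## 1 Introduction

A Markov jump linear system (MJLS) multiplies its continuous state by one of finitely many matrices, selected by a Markov chain [11]. Classical stability notions ask whether a moment of the state tends to zero from all initial states. Becker and Hermanns [4] argue for analysing initial states individually. They add operators to probabilistic computation tree logic (PCTL) that constrain the Cesàro limits of the first two moments. They leave open the treatment of PCTL formulas nested inside such operators.

Nesting raises a question that precedes any algorithm. A finite Markov chain has a long-run distribution from every initial state, and steady-state operators rest on this fact. Is the same true of an MJLS? For instance, does the expected fraction of time spent in a safe region converge? Moments do not settle this, because they may diverge exponentially while the fraction stays positive. Knowing the stationary distributions does not settle it either, because mass may move out towards infinity and return indefinitely.

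We prove that the long-run distribution exists from every initial state, for every MJLS whose state matrices have algebraic entries or are all invertible. The limit may put mass at infinity, and we determine that mass. In a planar example with entries $0,\tfrac12,1,2$, the long-run probability of the unit square is $\frac14-\frac1{2\pi}$. The theorem is partly arithmetic, since it fails for a planar system with a singular mode and real entries.

The result gives a semantics to long-run operators over step-bounded formulas, as long as polytope boundaries carry no long-run mass. For each fixed rational system, it also gives an algorithm that approximates the long-run distribution from any rational initial state.

Section 2 fixes the setting. Section 3 states the existence theorem and describes the limit. Section 4 turns to logical operators, counterexamples and computability. The proofs are in the appendix.

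**Related Work.** *Tight matrix products* are well understood. Cesàro convergence under tightness belongs to the theory of measures on semigroups [15]. Kesten and Spitzer [18] treat nonnegative matrices, and Bougerol [8] describes the block structure of general tight products. This is the closest earlier work, and the factorization $UKV$ below is essentially Bougerol's structure. Our contribution is convergence without tightness.

*Reducible matrix products* have growth rates that depend on the initial vector [12]. Aoun and Sert [1] classify their stationary measures on projective space. For semisimple actions, Benoist and Quint [6] prove Cesàro convergence of the direction. Limit theorems for the norm are available under strong irreducibility [7] or with a simple top exponent [3]. We apply the irreducible theory to each composition factor. Brownian last-passage functionals come from queueing theory [13], and their link with triangular matrix processes appears in [9].

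*Deterministic and scalar systems* provide precedents in verification. The positivity set of a linear recurrence has a density [5], which can be approximated [17]. Multiplicative rewards [2] correspond to MJLS with one nonnegative variable.

## 2 Background

**Notation.** Matrix norms are operator norms, and $N(g)=\max(\|g\|,\|g^{-1}\|)$. The letter $C$ denotes constants that may change between occurrences. We write $Z_t=O_P(c_t)$ if the variables $Z_t/c_t$ are tight, and $\|Z\|_4=(\mathbb E|Z|^4)^{1/4}$.

**MJLS.** An MJLS consists of a Markov chain $\theta(k)$ on the modes $\Theta=\{1,\dots,m\}$ and matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}$. It evolves by
$$x(k+1)=A_{\theta(k)}x(k).$$
Its state space $S=\mathbb R^n\times\Theta$ has the compactification $\widehat S=(\mathbb R^n\cup\{\infty\})\times\Theta$.

A *path* is a mode sequence $u=\theta_0\cdots\theta_\ell$ whose transitions have positive probability. We put $|u|=\ell$, $\operatorname{last}(u)=\theta_\ell$ and $A_u=A_{\theta_{\ell-1}}\cdots A_{\theta_0}$. A *loop* is a path with $\theta_0=\theta_\ell$.

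**Step-bounded PCTL.** As in [4], atomic propositions are sets of modes or bounded convex polytopes. The fragment $\mathrm{PCTL}^-$ has Boolean connectives and probability operators over next and bounded until. The truth of such a formula at $(x,\theta)$ depends only on $\theta$ and on finitely many conditions $A_ux\in\Pi$. Here $u$ is a path from $\theta$ and $\Pi$ is a polytope of the formula.

*Example 1.* Let four modes be chosen independently and uniformly, with matrices
$$\begin{bmatrix}\alpha&0\\1&\beta\end{bmatrix},\qquad \alpha,\beta\in\{\tfrac12,2\}.$$
From every nonzero initial vector, the first moment grows at least like $(5/4)^k$. The long-run moment operators of [4] therefore hold at no such state.

## 3 Long-Run Distributions of MJLS

**Definition 1.** An MJLS is *admissible* if all its state matrices are invertible, or if all their entries are algebraic.

**Theorem 1.** *For every admissible MJLS and every initial state $(x,\theta)\in S$, there is a probability measure $\nu_{(x,\theta)}$ on $\widehat S$ such that*
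$$\lim_{k\to\infty}\frac1{k+1}\sum_{i=0}^k\mathbb E_{(x,\theta)}f(x(i),\theta(i))=\int f\,d\nu_{(x,\theta)}\tag{1}$$
*for all continuous $f\colon\widehat S\to\mathbb R$.*

We call $\nu_{(x,\theta)}$ the *long-run distribution*. The initial vector and the transition probabilities may be arbitrary reals. Affine dynamics are covered by adding a constant coordinate.

We first reduce the theorem to independent invertible matrices, and then determine the limit for those.

### 3.1 Reduction to Independent Invertible Matrices

Let $E$ be a finite-dimensional real vector space. We call a discrete probability measure $\mu$ on $\mathrm{GL}(E)$ *regular* if:

- $\mu(\{I\})\ge\frac12$;
- $\int N(g)^\alpha\,d\mu<\infty$ for some $\alpha>0$;
- the semigroup $\Gamma$ generated by its atoms has Zariski-connected Zariski closure $H$ in $\mathrm{GL}(E)$.

The Zariski closure of a subsemigroup of $\mathrm{GL}(E)$ is a group. Regularity passes to invariant subspaces.

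In each bottom strongly connected component of the mode chain, fix a *base mode* $o$. Choose a loop $z$ at $o$ for which $A_z$ has least rank, and put $E=\operatorname{im}A_z$. If all modes are invertible, take $z$ of length zero. We cut a run from $o$ into pieces in three stages.

1. Read excursions from $o$ until the nonempty sequence read so far ends with $z$. Call this a *segment*, and start afresh. Each segment acts invertibly on $E$.
2. Let $H$ be the identity component of the Zariski closure of the semigroup of these actions. Group consecutive segments until their product first lies in $H$, and call each group a *block*. This return-time device is standard, cf. [1].
3. Insert blocks of length zero at random, so that each successive block has length zero with probability $\frac12$.

The blocks $w_1,w_2,\dots$ are independent and identically distributed. Put
$$g_t=A_{w_t}|_E,\qquad G(s,t)=g_t\cdots g_{s+1},\qquad G_t=G(0,t).$$

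**Lemma 1.** *For an admissible MJLS, $A_u$ is injective on $E$ for every path $u$ from $o$, and block lengths have exponential tails. If $E\neq0$, then $N(g_t)\le C^{|w_t|}$ and the law of $g_t$ is regular.*

Define probability weights on paths from $o$ by
$$p_u=\Pr(u\text{ is a proper prefix of }w_1)\,/\,\mathbb E|w_1|.$$

**Lemma 2.** *Let $y\in E$, and suppose that $G_ty$ converges in law to $\eta_y$ on $E\cup\{\infty\}$. Let $f$ be bounded and measurable on $S$. Assume that, for every path $u$ from $o$, the function $f_u(v)=f(A_uv,\operatorname{last}(u))$ on $E$ has a limit at infinity and is $\eta_y$-almost everywhere continuous. Then, from $(y,o)$, the limit on the left of (1) exists and equals*
$$\sum_u p_u\int f_u\,d\eta_y.\tag{2}$$

It remains to find $\eta_y$. For $y=0$ it is $\delta_0$, which also covers the case $E=0$.

### 3.2 Vertices and Routes

Fix a regular law on $\mathrm{GL}(E)$, and let $d=\dim E\ge1$. Let $\mathcal A$ be the algebra spanned by $\Gamma$, and let $\mathcal J$ be its radical, so that $\mathcal J^d=0$. Wedderburn's principal theorem gives a decomposition
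$$\mathcal A=\Big(\bigoplus_a\mathcal A_a\Big)\oplus\mathcal J.$$
The $\mathcal A_a$ are simple algebras whose units $e_a$ are orthogonal idempotents with sum $I$. Write $g=\sum_a g^{(a)}+g^{(\mathcal J)}$ accordingly. Each map $g\mapsto g^{(a)}$ is multiplicative.

We call the indices $a$ *vertices*. They correspond to the composition factors $\rho_a$ of $E$, up to isomorphism, and $\|g^{(a)}\|$ is comparable to $\|\rho_a(g)\|$.

A *route* is a sequence $(a_0,\dots,a_p)$, with repetitions allowed, such that
$$e_{a_p}\mathcal J e_{a_{p-1}}\cdots\mathcal J e_{a_0}\neq0.$$
Routes record how one factor can feed into another. They have at most $d$ entries, and every nonempty subsequence of a route is a route.

Let $\lambda_a=\lim_t t^{-1}\,\mathbb E\log\|\rho_a(G_t)\|$ be the Lyapunov exponent of $a$. The variables
$$X_a(s,t)=\log\|\rho_a(G(s,t))\|-(t-s)\lambda_a$$
are subadditive over adjacent time intervals.

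**Lemma 3.** *The vector $(X_a(0,t))_a/\sqrt t$ converges in law to a centred Gaussian vector with a covariance matrix $\Sigma$. Moreover,*
$$\mathbb E X_a(0,t)^4\le Ct^2,\qquad \Big|\Sigma_{ab}-\tfrac1t\operatorname{Cov}\big(X_a(0,t),X_b(0,t)\big)\Big|\le C/\sqrt t.$$
*If $\lambda_a=\Sigma_{aa}=0$, then $\rho_a(\Gamma)$ preserves an inner product.*

This leads to four types of vertices. Neutral and diffusive vertices are together called *critical*.

| Type | Condition |
|---|---|
| stable | $\lambda_a<0$ |
| unstable | $\lambda_a>0$ |
| neutral | $\lambda_a=0$ and $\Sigma_{aa}=0$ |
| diffusive | $\lambda_a=0$ and $\Sigma_{aa}>0$ |

We call the law *escaping* if some vertex is unstable, or if some route has two critical entries of which at least one is neutral.

### 3.3 The Limit

Suppose that the law is not escaping. The diffusive vertices then determine how much mass stays finite. Let $B=(B_a)_a$ be a Brownian motion with covariance $\Sigma$, and put
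$$L=\max_{(a_0,\dots,a_p)}\ \max_{0=s_0\le\dots\le s_{p+1}=1}\ \sum_{i=0}^p\big(B_{a_i}(s_{i+1})-B_{a_i}(s_i)\big),$$
where the first maximum ranges over routes of diffusive vertices. Define $q=\Pr(L<0)$, or $q=1$ if there is no diffusive vertex.

The neutral vertices determine where that mass lies. Let $e$ be the sum of their idempotents, and put
$$\kappa(g)=ege,\qquad b(g)=ge-\kappa(g),\qquad c(g)=eg-\kappa(g).$$
Since $e\mathcal Je=0$, the map $\kappa$ is multiplicative. By Lemma 3, the closure of $\kappa(\Gamma)$ is a compact group with unit $e$. Let $U,K,V$ be independent, where $K$ has the Haar distribution on this group and
$$U\overset{\rm law}=e+\sum_{i\ge1}g_1\cdots g_{i-1}\,b(g_i)\,\kappa(g_1\cdots g_i)^{-1},\qquad V\overset{\rm law}=e+\sum_{i\ge1}\kappa(G_i)^{-1}c(g_i)\,G_{i-1}.\tag{3}$$
Both series converge almost surely. If there is no neutral vertex, then $UKV=0$.

**Theorem 2.** *Let the law of the $g_t$ be regular.*

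1. *If it is escaping, then $\|G_t\|\to\infty$ in probability. In this case we put $q=0$.*
2. *Otherwise, $G_t$ converges in law on $\mathcal A\cup\{\infty\}$ to $q\operatorname{Law}(UKV)+(1-q)\delta_\infty$.*
3. *If $\mathcal Ay=E$, then $G_ty$ converges in law on $E\cup\{\infty\}$ to*
$$\eta_y=q\operatorname{Law}(UKVy)+(1-q)\delta_\infty,$$
*where the first term is absent in the escaping case.*

For a general $y\ne0$, we apply the theorem on the invariant subspace $\mathcal Ay$.

*Proof of Theorem 1.* Almost surely, the system reaches a state $(y,o)$ with $o$ a base mode and $y$ in the corresponding space $E$. Indeed, this happens at the latest after the first segment. Condition on the path up to the first such time. There are countably many such paths. For each of them, Lemmas 1 and 2 and Theorem 2 give convergence, because an injective map $A_u|_E$ extends continuously to infinity. Dominated convergence yields (1), with $\nu_{(x,\theta)}$ the corresponding mixture of the measures (2). ∎

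*Example 2.* In Example 1 the modes are independent, so after the initial step we may use single steps as the nonempty blocks. The Zariski closure is the full lower triangular group. There are two diffusive vertices, with independent Brownian motions of equal variance, and $(1,2)$ is a route. If $x_1\neq0$, then up to a positive factor
$$L=Z+2\max_{s\le1}D(s)-D(1),$$
where $Z$ is standard normal and $D$ is an independent standard Brownian motion. By Pitman's theorem, $2\max D-D(1)$ is distributed as the length of a standard Gaussian vector in $\mathbb R^3$. Student's distribution with three degrees of freedom then gives
$$q=\frac14-\frac1{2\pi}\approx0.091.$$
This mass lies at the origin, and the rest lies at infinity. If $x_1=0\ne x_2$, then $q=\frac12$.

The value $\frac12$ is a general threshold.

**Corollary 1.** *Suppose that all modes are invertible and the mode chain is irreducible.*

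1. *The mass $\nu_{(x,\theta)}(S)$ lies in $[0,\frac12]\cup\{1\}$. For fixed $\theta$ it takes finitely many values, each on a Boolean combination of linear subspaces.*
2. *If $\nu_{(x,\theta)}(\{0\}\times\Theta)>\frac12$, then almost surely $x(k)\to0$ exponentially fast from $(x,\theta)$.*

## 4 Adding Long-Run Operators to PCTL

We now place formulas inside long-run operators. For a $\mathrm{PCTL}^-$ formula $\Phi$ and a continuous function $h$ on $\mathbb R^n$, consider
$$\operatorname{LR}_{(x,\theta)}(h,\Phi)=\lim_{k\to\infty}\frac1{k+1}\sum_{i=0}^k\mathbb E_{(x,\theta)}\big[h(x(i))\,\mathbf 1_{\operatorname{Sat}(\Phi)}(x(i),\theta(i))\big].$$
The choice $h=1$ gives a steady-state operator. The choices $h(x)=x$ and $h(x)=xx^{\mathsf T}$ give the moment operators of [4], restricted to states that satisfy $\Phi$.

**Theorem 3.** *Consider an admissible MJLS, an initial state $(x,\theta)$ and a $\mathrm{PCTL}^-$ formula $\Phi$. Suppose that $\nu_{(x,\theta)}(\partial\Pi\times\Theta)=0$ for every polytope $\Pi$ of $\Phi$. Then $\operatorname{LR}_{(x,\theta)}(1,\Phi)$ exists. If $\operatorname{Sat}(\Phi)$ is bounded, then $\operatorname{LR}_{(x,\theta)}(h,\Phi)$ exists for every continuous $h$.*

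The polytopes $\Pi+[-\delta,\delta]^n$ have pairwise disjoint boundaries. For a given initial state, they therefore meet the boundary condition for all but countably many $\delta>0$.

### 4.1 Necessity of the Assumptions

Both admissibility and the boundary condition exclude actual failures of convergence.

**Proposition 1.**

1. *There are a real MJLS with two variables and two modes, and an initial state, for which the averages in (1) fail to converge for some continuous $f$.*
2. *There are a rational MJLS with four variables, an initial state and a polytope $\Pi$ for which $\operatorname{LR}(1,\Pi)$ does not exist. All modes of this system are invertible strict contractions.*

The first example uses a rotation angle with extremely good rational approximations. The second uses the oscillation known from the St. Petersburg game [19].

### 4.2 Discussion on Realizability

Let all matrix entries and transition probabilities be rational. The *advice* for such a system lists, for each bottom component, the least rank of a loop at the base mode and the signs of the exponents $\lambda_a$. It is finite and independent of the initial state.

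**Theorem 4.** *Given a rational MJLS, its advice, a rational initial state, a computable continuous function $f$ on $\widehat S$ and a rational $\varepsilon>0$, one can compute $\int f\,d\nu_{(x,\theta)}$ to within $\varepsilon$. No algorithm does this for all rational MJLS without advice.*

In particular, every fixed rational system has an algorithm that covers all its rational initial states. For invertible systems, the rank is known and only the signs are needed. For invertible triangular systems, no advice is needed. Each $\lambda_a$ is then a positive multiple of a known rational combination of logarithms of rationals, so its sign is decidable.

## 5 Conclusion

MJLS with algebraic or invertible modes have a long-run distribution from every initial state, once mass at infinity is allowed. Diffusive factors decide how much mass remains finite, while neutral factors and the stable factors attached to them decide its position. Under a boundary condition, this supports long-run operators over step-bounded formulas. Our algorithm approximates values and does not decide exact thresholds. Those thresholds, and long-run operators over unbounded until, are not covered here.

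## A Appendix

### A.1 Results Used

In (F1)–(F3), the law is regular and $\rho$ is an irreducible algebraic representation of $H$. Since $H$ is connected, such a representation is strongly irreducible under $\Gamma$. A semigroup is *proximal* if it contains a matrix with a unique, simple eigenvalue of largest modulus.

**(F1)** There are $r\ge1$ and an irreducible subquotient $\rho'$ of $\bigwedge^r\rho$ such that $\rho'(H)$ is proximal and
$$C^{-1}\|\rho(h)\|^r\le\|\rho'(h)\|\le C\|\rho(h)\|^r\qquad(h\in H)$$
[7, Lemma 4.13]. By Zariski density, $\rho'(\Gamma)$ is proximal as well [14].

**(F2)** Let $\operatorname{dist}$ be the sine of the angle between two lines. For such a $\rho'$ and every sufficiently small $\alpha>0$, there is a $t_0$ with
$$\sup_{\xi\ne\xi'}\mathbb E\left(\frac{\operatorname{dist}(\rho'(G_{t_0})\xi,\rho'(G_{t_0})\xi')}{\operatorname{dist}(\xi,\xi')}\right)^\alpha<1.$$
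This is Le Page's contraction estimate [10, Part A, Chapter V]. It is vacuous in dimension one.

**(F3)** If $\rho(\Gamma)$ is unbounded modulo scalars, then $\log\|\rho(G_t)\|$ satisfies a central limit theorem with positive variance [7, Theorem 1.1].

**(F4)** If the convolution powers of a law on matrices are tight, then the closed semigroup $\mathcal T$ generated by its support has a completely simple minimal ideal with compact group factor [15, Chapter 2]. In particular, $f\mathcal Tf$ is a compact group for some idempotent $f\in\mathcal T$.

**(F5)** If the support of a law on a compact group contains the identity and generates a dense subgroup, then its convolution powers converge weakly to Haar measure. This is the Kawada–Itô theorem, see [15, Chapter 2].

**(F6)** The maximum of a continuous Gaussian process on a compact metric space has no atoms if the variance vanishes nowhere [22].

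**(F7)** Given rational matrices indexed by letters and a regular language, the Zariski closure of the corresponding set of products is computable, as is that of any rational linear image of this set [16].

### A.2 Proofs for the Reduction

*Proof of Lemma 1.* Extend a path $u$ from $o$ to a loop $w$. Minimality gives $\operatorname{rank}(A_wA_z)=\operatorname{rank}A_z$, so $A_u$ is injective on $E$. A segment ends with $z$ and hence maps $E$ into $E$, bijectively.

The segment matrices generate a subsemigroup, hence a subgroup, of the finite component group of their Zariski closure. From any point within a block, one can therefore finish the current segment and return to the identity component in a bounded number of steps. This happens with probability bounded below, which gives exponential tails.

Clearly $\|A_w|_E\|\le C^{|w|}$. For invertible modes, the same holds for the inverse. For algebraic modes, choose an algebraic basis of $E$. There is an integer $Q$ such that, for every nonempty block $w$, the number $Q^{|w|}\det(A_w|_E)$ is a nonzero algebraic integer in a fixed number field. All its conjugates have modulus at most $C^{|w|}$, and their product has modulus at least one. Hence $|\det(A_w|_E)|\ge C^{-|w|}$, and Cramer's rule bounds the inverse. The exponential tail now gives the required moment of $N(g_t)$.

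The block matrices generate exactly those products of segment matrices that lie in $H$. These are Zariski dense in $H$, because the identity component is open. The inserted blocks give $\mu(\{I\})\ge\frac12$. ∎

*Proof of Lemma 2.* Put $t=\lfloor k/\mathbb E|w_1|\rfloor$. The sum of $f$ over the first $k+1$ steps and its sum over the first $t$ blocks differ by at most
$$\|f\|_\infty\,\big|\,|w_1|+\dots+|w_t|-k-1\,\big|.$$
This has expectation $o(k)$. Since $w_{j+1}$ is independent of $G_jy$, the expected sum over that block is
$$\mathbb E|w_1|\sum_u p_u\,\mathbb Ef_u(G_jy).$$
Each $\mathbb Ef_u(G_jy)$ tends to $\int f_u\,d\eta_y$. Dominated convergence and averaging over $j<t$ give (2). ∎

### A.3 Proof of Lemma 3

Fix $a$, and choose $r$ and $\rho'$ for $\rho_a$ by (F1). Let matrices act on lines through $\rho'$. For a line $\xi$ with unit vector $v$, put $\sigma(g,\xi)=\log|\rho'(g)v|$.

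The difference $|\sigma(g,\xi)-\sigma(g,\xi')|$ is bounded both by $CN(\rho'(g))^2\operatorname{dist}(\xi,\xi')$ and by $2\log N(\rho'(g))$. For small $\beta>0$, its fourth power is therefore at most $CN(\rho'(g))^{3\beta}\operatorname{dist}(\xi,\xi')^\beta$. By (F2), there is a $\gamma<1$ such that
$$\|\sigma(g_t,G_{t-1}\xi)-\sigma(g_t,G_{t-1}\xi')\|_4\le C\gamma^t\tag{4}$$
for all $\xi,\xi'$. Sum over $t$ and let $\xi'$ range over a basis. This gives
$$\big\|\log\|\rho'(G_t)\|-\sigma(G_t,\xi)\big\|_4\le C\tag{5}$$
uniformly in $t$ and $\xi$.

Extend $(g_t)$ to negative times. By (F2), the limit $\xi_t=\lim_{s\to-\infty}G(s,t)\xi$ exists almost surely, and $\xi_t=g_t\xi_{t-1}$. By (5) and stationarity, $\mathbb E\sigma(g_1,\xi_0)=r\lambda_a$. By (4), the series
$$\psi(\xi)=\sum_{t\ge1}\big(\mathbb E\sigma(g_t,G_{t-1}\xi)-r\lambda_a\big)$$
converges uniformly. Following Gordin's method, put
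$$D_{t,a}=r^{-1}\big(\sigma(g_t,\xi_{t-1})-r\lambda_a+\psi(\xi_t)-\psi(\xi_{t-1})\big).$$
The vectors $D_t=(D_{t,a})_a$ form a stationary ergodic martingale difference sequence with finite fourth moments. By (5),
$$\Big\|X_a(0,t)-\sum_{i=1}^tD_{i,a}\Big\|_4\le C.$$
Put $\Sigma=\mathbb E D_1D_1^{\mathsf T}$. The first three assertions follow from the martingale central limit theorem, Burkholder's inequality and the Cauchy–Schwarz inequality, respectively.

If $\Sigma_{aa}=0$, then (F3) shows that $\rho_a(\Gamma)$ consists of similarities for some inner product. The logarithm of the similarity ratio is a random walk with drift $\lambda_a$ and step variance $\Sigma_{aa}$. If both vanish, all ratios equal one. ∎

### A.4 Proof of Theorem 2

The main obstacle is cancellation between the contributions of different routes. The next lemma controls it.

**Lemma 4.** *For every $\varepsilon>0$, there are $\ell\in\mathbb N$ and $\delta>0$ with the following property. If $T$ is an $M$-linear map from $\mathcal A^M$ to a normed space, and $Y_1,\dots,Y_M$ are independent copies of $G_\ell$, then*
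$$\Pr\big(\|T(Y_1,\dots,Y_M)\|<\delta^M\|T\|\big)\le M\varepsilon.$$

*Proof.* We first show that $\Pr(G_t\in Z)\to0$ for every proper Zariski-closed set $Z\subset H$. We use induction on $\dim Z$, and may assume that $Z$ is irreducible and nonempty.

The set $\mathcal Z$ of left translates of $Z$ is infinite, since $H$ has no proper closed subgroup of finite index. On $\ell^2(\mathcal Z)$, consider the operator $(Rf)(Z')=\mathbb Ef(g_1Z')$. It is an average of unitary operators, and the identity has positive weight. Hence $\|R^s(I-R)\|\to0$, and $R^s$ converges strongly to the projection onto its fixed vectors.

A fixed vector is invariant under $\Gamma$. Its nonzero level sets are finite, and they are $H$-invariant by Zariski density. They are therefore empty, and $R^s\to0$ strongly. For independent copies $Y,Y'$ of $G_s$, this gives
$$\Pr(Y^{-1}Z=Y'^{-1}Z)=\|R^s\mathbf 1_{\{Z\}}\|^2\longrightarrow0\qquad(s\to\infty).$$
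Take $Y,Y'$ independent of $G_t$. The Cauchy–Schwarz inequality gives
$$\Pr(G_{t+s}\in Z)^2\le\Pr(G_t\in Y^{-1}Z\cap Y'^{-1}Z).$$
Distinct translates meet in smaller dimension. Letting first $t$ and then $s$ tend to infinity completes the induction.

This argument used only connectedness, density and an atom at the identity. It therefore applies to $D=\dim\mathcal A$ independent copies of the walk, viewed as one walk on $H^D$. The linearly dependent tuples form a proper closed subset of $H^D$. For suitable $\ell$, the $D$ copies of $G_\ell$ thus form a basis of $\mathcal A$ with probability greater than $1-\varepsilon^D$.

For small $\delta$, it follows that with probability at least $1-\varepsilon^D$, every unit functional has modulus at least $\delta$ on one of these copies. By independence, every linear functional $\varphi$ satisfies
$$\Pr(|\varphi(G_\ell)|<\delta\|\varphi\|)\le\varepsilon.$$
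Composing with a norming functional extends this to linear maps into normed spaces. Apply it to the arguments of $T$ one at a time. ∎

**The Escaping Case.** If $a$ is unstable, then $\|\rho_a(G_t)\|\to\infty$ in probability, and so does $\|G_t\|$. For the other alternative, we use the following fact:
$$\text{a two-sided ideal }\mathcal I\text{ with }\rho_a(\mathcal I)\ne0\text{ contains }e_a.\tag{6}$$
Indeed, simplicity of $\mathcal A_a$ gives $e_a\in\mathcal I+\mathcal J$. The image of $e_a$ in $\mathcal A/\mathcal I$ is then both nilpotent and idempotent.

Suppose that $\|G_t\|$ does not tend to infinity in probability. Then the laws of $G_t$ have a nonzero vague limit point $\zeta$ on $\mathcal A$. Since $\mu(\{I\})\ge\frac12$, the total variation distance between consecutive laws tends to zero. Multiplication by an invertible matrix preserves the continuous functions that vanish at infinity. Hence $\mu*\zeta=\zeta=\zeta*\mu$.

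Normalize $\zeta$ to a probability measure, and let $\mathcal I$ be the span of its support. This is a two-sided ideal. For neutral $a$, the representation $\rho_a$ is orthogonal on the support, so $e_a\in\mathcal I$ by (6).

Take $\dim\mathcal I$ independent samples from $\zeta$, also independent of $G_t$. With positive probability, they lie in a fixed compact set of bases of $\mathcal I$. Each sample still has law $\zeta$ after multiplication by $G_t$ on either side. The left and right actions of $G_t$ on $\mathcal I$ are therefore tight.

Let $a$ be neutral and $b$ diffusive. If $e_b\mathcal Je_a\ne0$, then $e_b\mathcal I\neq0$, so $\rho_b$ is a composition factor of the left module $\mathcal I$. This makes $\|\rho_b(G_t)\|$ tight, contrary to Lemma 3. The right action excludes $e_a\mathcal Je_b\neq0$ in the same way.

Now let $a$ and $b$ both be neutral, possibly equal. Write $\iota$ for the left action on $\mathcal I$, and apply (F4) to obtain an idempotent $f=\iota(F)$ with $F\in\mathcal A$. The algebra $f\iota(\mathcal A)f$ is spanned by a compact group and is therefore semisimple. Its nilpotent ideal $f\iota(\mathcal J)f$ must vanish.

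Both $\rho_a$ and $\rho_b$ are composition factors of $\mathcal I$. Thus $\rho_a(F)$ and $\rho_b(F)$ are limits of orthogonal matrices, and (6) gives $e_a,e_b\in\mathcal AF\mathcal A$. It follows that $\iota(e_b\mathcal Je_a)=0$. Evaluating at $e_a\in\mathcal I$ gives $e_b\mathcal Je_a=0$.

No route therefore contains a neutral entry together with a second critical entry. This proves part 1.

**The Diffusive Routes.** From now on, the law is not escaping. Expanding each factor of $G_t$ gives
$$G_t=\sum_{(a_0,\dots,a_p)}\ \sum_{0<j_1<\dots<j_p\le t}G(j_p,t)^{(a_p)}\,g_{j_p}^{(\mathcal J)}\,G(j_{p-1},j_p-1)^{(a_{p-1})}\cdots g_{j_1}^{(\mathcal J)}\,G(0,j_1-1)^{(a_0)},\tag{7}$$
where the outer sum ranges over routes. Let $\widehat G_t$ be the part of (7) whose routes avoid diffusive vertices. The routes in $G_t-\widehat G_t$ have only diffusive and stable entries.

Assume for the moment that a diffusive vertex exists. Fix $M>d$, and divide time into cells $(t_{i-1},t_i]$ with $t_i=\lfloor it/M\rfloor$. A *labelling* is a sequence $(c_1,\dots,c_M)$ of diffusive vertices that becomes a route when consecutive repetitions are merged. Put
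$$W_{t,M}=\max_{\text{labellings}}\sum_{i=1}^M X_{c_i}(t_{i-1},t_i).$$
By Lemma 3 and independence of the cells, $W_{t,M}/\sqrt t$ converges in law to $L_M$, the version of $L$ with all $s_i\in M^{-1}\mathbb Z$. By continuity of $B$, we have $L_M\to L$ almost surely.

**Lemma 5.** *For fixed $M$, we have $\log\|G_t\|\ge W_{t,M}-O_P(1)$. For every $\varepsilon>0$,*
$$\lim_{M\to\infty}\limsup_{t\to\infty}\Pr\big(\log\|G_t-\widehat G_t\|>W_{t,M}+\varepsilon\sqrt t\big)=0.$$

*Proof.* For the lower bound, choose $\ell$ by Lemma 4. Put
$$Y_i=G(t_{i-1},t_{i-1}+\ell),\qquad F_i=G(t_{i-1}+\ell,t_i),\qquad T(h_1,\dots,h_M)=F_Mh_M\cdots F_1h_1.$$
Then $G_t=T(Y_1,\dots,Y_M)$, and the $Y_i$ are independent of $T$. We claim that every labelling satisfies
$$\prod_i\|F_i^{(c_i)}\|\le C_M\|T\|.\tag{8}$$

Choose a longest route $(a_0,\dots,a_p)$ that contains the merged labelling as a subsequence. Fix a nonzero product
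$$Z=e_{a_p}r_p\,e_{a_{p-1}}\cdots r_1e_{a_0},\qquad r_i\in\mathcal J.$$
By repeating idempotents, we may mark $M$ factors $e_{c_M},\dots,e_{c_1}$ in this product, in that order.

Since $\mathcal A_c$ is simple, each $h\in\mathcal A_c$ of norm one satisfies $\sum_j u_jhv_j=e_c$ for suitable $u_j,v_j\in\mathcal A_c$. For nearby $h$ the same sum is invertible. By compactness, the number and the norms of the $u_j,v_j$ can be bounded uniformly. We thus obtain bounded coefficients with
$$\sum_j u_{ij}F_iv_{ij}=\|F_i^{(c_i)}\|\,e_{c_i}+r_i',\qquad r'_i\in e_{c_i}\mathcal Je_{c_i}.$$
Substitute these expressions for the marked factors of $Z$. Every term containing some $r'_i$ vanishes, since otherwise there would be a longer route containing the merged labelling. The result is therefore $\prod_i\|F_i^{(c_i)}\|\,Z$. It is also a sum of boundedly many terms $h_{M+1}T(h_1,\dots,h_M)$ with bounded $h_i$. This proves (8).

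Since $\lambda_{c_i}=0$, we have
$$\log\|\rho_{c_i}(F_i)\|\ge X_{c_i}(t_{i-1},t_i)-\log\|\rho_{c_i}(Y_i)\|.$$
Together with (8) and Lemma 4, this gives the lower bound.

For the upper bound, let $\Omega_M$ be the largest of the following numbers, over all vertices $a$:

- $X_a(s,s')$, where $0\le s\le s'\le t$ and $s'-s\le\lceil t/M\rceil$;
- $|X_a(t_{i-1},t_i)|$, where $1\le i\le M$.

An integer interval is a disjoint union of dyadic intervals, with at most two of each length. By Lemma 3, the maximum of $|X_a|$ over the dyadic intervals of length $2^j$ has $L^4$ norm at most $C(t2^j)^{1/4}$. Subadditivity therefore gives, for $t\ge M$,
$$\|\Omega_M\|_4\le C\sqrt t\,M^{-1/4}.\tag{9}$$
The cells satisfy this bound directly by Lemma 3. The definition of $\Omega_M$ and the bound (9) also apply to $M=1$.

The sum (7) has $O(t^d)$ terms, and $\max_{j\le t}\log N(g_j)=O_P(\log t)$. The number of terms and the radical factors thus contribute only $O_P(\log t)$ to the logarithm of the norm.

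Consider a term of $G_t-\widehat G_t$. If its stable intervals have total length at least $t^{2/3}$, then its log-norm is at most
$$-t^{2/3}/C+d\,\Omega_1+O_P(\log t).$$
With probability tending to one, the total of these terms is below $\exp W_{t,M}$.

Otherwise, for large $t$, every cell without a jump time $j_i$ lies in a diffusive interval. Label the cell by the vertex of that interval. Fewer than $d$ cells remain. Give each of them the label of the last preceding labelled cell, or of the first labelled cell if none precedes it. This produces a labelling.

Each interval of the term consists of whole cells and at most two short pieces. By subadditivity, the log-norm of the term is at most
$$W_{t,M}+3d\,\Omega_M+O_P(\log t),$$
uniformly over these terms. Now apply (9). ∎

**The Remaining Routes.** Let $e'$ be the sum of the stable idempotents. Let $G'(s,t)$ be the product of the matrices $e'g_ie'$ over $s<i\le t$, with $G'(t,t)=e'$.

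Only stable routes occur in the expansion of $G'(0,t)$. By (9), its Lyapunov exponent is negative. Hence $\mathbb E\|G'(0,t_0)\|^\beta<1$ for some $t_0$ and all sufficiently small $\beta>0$. Submultiplicativity gives
$$\mathbb E\|G'(0,t)\|^\beta\le C\gamma^t\qquad\text{with }\gamma<1.\tag{10}$$

For $t\geq1$, the matrix $\widehat G_t$ is the product of the matrices $(e+e')g_i(e+e')$. Expand it by choosing $e$ or $e'$ at each of the times $0,\dots,t$. Since $e\mathcal Ae'\mathcal Ae\subseteq e\mathcal Je=0$, the times at which $e$ is chosen must form an interval. Also $b(g)=e'ge$ and $c(g)=ege'$. Therefore
$$\widehat G_t=G'(0,t)+\sum_{0\le j\le i\le t}P_i\,\kappa(G(j,i))\,Q_j,$$
where $P_t=Q_0=e$ and otherwise
$$P_i=G'(i+1,t)\,b(g_{i+1}),\qquad Q_j=c(g_j)\,G'(0,j-1).$$
Put
$$U_t=\sum_{i=0}^tP_i\,\kappa(G(i,t))^{-1},\qquad V_t=\sum_{j=0}^t\kappa(G_j)^{-1}Q_j.$$
The terms of $U_t\kappa(G_t)V_t$ with $j\le i$ are exactly those of the sum above. In every other term, $j\ge t/2$ or $t-i\ge t/2$. By (10),
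$$\widehat G_t-U_t\,\kappa(G_t)\,V_t\longrightarrow0\quad\text{in probability}.\tag{11}$$

The matrices $g$ and $e'ge'$ act identically on the left ideal $\mathcal Je$ and on the right ideal $e\mathcal J$. Thus (10) also shows that the series (3) converge, with geometrically small tails. Moreover, $V_t\to V$ and, after time reversal, $U_t\to U$ in law.

We next show that
$$\big(U_t,\ \kappa(G_t),\ V_t,\ W_{t,M}/\sqrt t\big)\longrightarrow(U,K,V,L_M)\tag{12}$$
in law, with independent components. Fix $\ell$. Truncate $U_t$ to the terms depending only on the last $\ell$ matrices, and $V_t$ to those depending only on the first $\ell$. In $W_{t,M}$, replace the first $2\ell$ and the last $\ell$ matrices by the identity. This changes $W_{t,M}$ by $O_P(1)$, and the three modified variables are independent.

In the factorization
$$\kappa(G_t)=\kappa(G(2\ell,t))\,\kappa(G(\ell,2\ell))\,\kappa(G_\ell),$$
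the middle factor is independent of the outer factors and the three modified variables together. By (F5), it can be coupled with a Haar variable, with an error that tends to zero in probability as $\ell\to\infty$. After this replacement, the whole product is Haar distributed and independent of the three variables. Letting $t$ and then $\ell$ tend to infinity proves (12).

**Combining the Routes.** If there is no diffusive vertex, then $G_t=\widehat G_t$. Part 2 follows from (11) and from (12) without its last component.

Otherwise, every Gaussian variable in the maximum defining $L$ has variance at least the smallest diffusive $\Sigma_{aa}$. By (F6), $\Pr(L=0)=0$. Let $f$ be continuous with compact support in $\mathcal A$. Up to an exceptional event, whose probability vanishes as $t$ and then $M$ tend to infinity, Lemma 5 gives the following:

- If $W_{t,M}>2\varepsilon\sqrt t$, then $f(G_t)=0$.
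- If $W_{t,M}<-2\varepsilon\sqrt t$, then $\|G_t-\widehat G_t\|\le\exp(-\varepsilon\sqrt t)$.

The probability of the remaining range vanishes when we finally let $\varepsilon\to0$. By (11) and (12),
$$\mathbb Ef(G_t)\longrightarrow\Pr(L<0)\,\mathbb Ef(UKV).$$
This proves part 2.

For part 3, let $\mathcal Ay=E$. The linear map $h\mapsto G(\ell,t)hy$ then has norm at least $\|G(\ell,t)\|/C$. Apply Lemma 4 to it, and use $\|G_t\|\le\|G(\ell,t)\|\|G_\ell\|$. We obtain
$$\|G_t\|/|G_ty|=O_P(1).\tag{13}$$
For each $R$, the probability that $|G_ty|\le R$ and $\|G_t\|>R'$ thus tends to zero as $R'\to\infty$, uniformly in $t$. Part 3 now follows from parts 1 and 2. ∎

### A.5 Proofs of the Consequences

*Proof of Corollary 1.* The case $x=0$ is immediate. Otherwise take $o=\theta$, $E=\mathbb R^n$ and $y=x$. By (2), $\nu_{(x,\theta)}(S)$ is the number $q$ for the action on $\mathcal Ax$. If this action is not escaping and has a diffusive vertex $a$, then $q\le\Pr(B_a(1)<0)=\frac12$. In the other cases, $q\in\{0,1\}$.

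The routes of this action are those with $e_{a_p}\mathcal J\cdots\mathcal Je_{a_0}\mathcal Ax\ne0$. They determine $q$, and each of these finitely many conditions says that $x$ lies outside a subspace. This proves part 1.

If the origin has mass greater than $\frac12$, then $q=1$, so no vertex of $\mathcal Ax$ is unstable or diffusive. A neutral vertex would bound $\|G_t\|$ away from zero, and (13) would give $\eta_x(\{0\})=0$. All vertices are therefore stable. By (10), $G_tx$ decays exponentially almost surely. Within the $t$-th block, the norm grows by at most $C^{|w_t|}$, and $|w_t|=O(\log t)$ almost surely. This proves part 2. ∎

*Proof of Theorem 3.* Condition as in the proof of Theorem 1, and consider a component $\eta_y$ of positive weight. As the limit law of $G_ty$, it satisfies $\mu*\eta_y=\eta_y$. Hence $g_*\eta_y\ll\eta_y$ for every $g\in\Gamma$.

Any path $u$ from $o$ consists of complete blocks followed by a path $u'$ with $p_{u'}>0$. By (2) and the boundary condition, the set $\{v\in E:A_uv\in\partial\Pi\}$ is therefore $\eta_y$-null, for every such $u$ and every polytope $\Pi$ of $\Phi$.

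The truth of $\Phi$ at $(A_uv,\operatorname{last}(u))$ is locally constant in $v$ outside finitely many of these sets. It is also constant for large $|v|$, because the polytopes are bounded and all path matrices are injective on $E$. Lemma 2 thus applies to $\mathbf 1_{\operatorname{Sat}(\Phi)}$. If $\operatorname{Sat}(\Phi)$ is bounded, it also applies to $h\mathbf 1_{\operatorname{Sat}(\Phi)}$. ∎

### A.6 Proof of Proposition 1

**Part 1.** Let the two modes be independent and uniform. Let $R$ be the rotation by the angle $\pi\phi$, and let $\vec e_1,\vec e_2$ be the standard basis. Put
$$A_1=R,\qquad A_2=c\,\vec e_1\vec e_2^{\,\mathsf T}R,$$
and start in $(\vec e_1,2)$. Between applications of $A_2$, the norm is constant. From one application to the next, its logarithm changes by
$$\xi=\log c+\log|\sin(\pi\tau\phi)|,\qquad \Pr(\tau=j)=2^{-j}\quad(j\ge1).$$
Let $S_t$ be the random walk with these increments. As in Lemma 2, it suffices to show that the Cesàro averages of the laws of $\exp S_t$ do not converge on $[0,\infty]$.

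Choose the partial quotients of $\phi$ so that its continued-fraction denominators satisfy
$$\log r_{i+1}=2^{r_i}/r_i^2+O(1).$$
For $1\le j<r_{i+1}$, we have $-\log|\sin(\pi j\phi)|\le\log r_{i+1}+O(1)$, with equality up to $O(1)$ at $j=r_i$. Thus $\xi$ is integrable, and we choose $c>0$ with $\mathbb E\xi=0$. The same bounds show that $\mathbb E[-\xi;\tau\ge r_i]$ lies between two positive multiples of $r_i^{-2}$ for large $i$.

Put $r=r_i$ and let $i\to\infty$. With probability tending to one, the first $r^6$ values of $\tau$ are all smaller than $r$. Conditioned on this event, the increments are independent and of size $O(\log r)$. Their variance is bounded below, and their mean is positive and of order $r^{-2}$.

For $\sqrt r\le t\le r$, the Berry–Esseen inequality shows that the law of $\exp S_t$ tends uniformly to $\frac12(\delta_0+\delta_\infty)$. For $r^5\le t\le r^6$, Chebyshev's inequality shows that it tends uniformly to $\delta_\infty$. The Cesàro averages at times $r$ and $r^6$ therefore have different limits.

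**Part 2.** Put $h=100$ and $b=h^{13}$. A mode is a pair $(a,s)$, chosen independently at each step. Here $a=b$ with probability $1/(b+1)$ and $a=1/b$ otherwise, while $s$ is an independent uniform sign. Start from $(1,0,0,0)$, and apply
$$(v,X,Y,Z)\longmapsto(v,\ aX+v,\ Y+sX,\ Z+v/h^5).$$
The initial mode has no effect. Multiply the four matrices by a common positive rational that makes them strict contractions in the maximum norm. Let
$$\Pi=\{x\in[-1,1]^4:|x_3|\le x_4\}.$$
In the unscaled variables, $x(k)\in\Pi$ holds exactly when $|Y_k|\le k/h^5$. Moreover,
$$Y_k=\sum_{1\le i<k}s_iX_i,\qquad X_k=\sum_{1\le i\le k}b^{S_k-S_i},$$
where $S$ is a nearest-neighbour walk with upward probability $1/(b+1)$. This walk ever rises $j\geq0$ levels above its start with probability $b^{-j}$.

*Times at which $\Pi$ is unlikely.* Let $j\ge1$, and cut the walk at its successive new minima. Each piece has mean length at most $2$. It rises $j$ levels with probability $(b-1)/(b^{j+1}-1)\ge b^{-j}/2$. By Wald's identity, the expected time needed to complete $h^2$ such pieces is at most $4h^2b^j$.

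For $k\ge h^3b^j$, at least $h^2$ of the coefficients $X_i$ in $Y_k$ are thus at least $b^j$, except with probability $4/h$. Given such coefficients, the Erdős–Littlewood–Offord inequality bounds the probability of $|Y_k|<b^j$ by $1/h$. Hence
$$\Pr(x(k)\in\Pi)\le5/h\qquad\text{for }h^3b^j\le k\le h^4b^j.$$

*Times at which $\Pi$ is likely.* Except with probability $kb^{-j-1}$, no difference $S_{i'}-S_i$ with $i\le i'\le k$ exceeds $j$. In that event, each $X_i$ equals the sum $\widetilde X_i$ obtained by deleting all terms with exponent above $j$.

Let $N_l$ count all visits to level $l$ by a copy of the walk started at zero. The return probability is $2/(b+1)\le\frac12$, so $\mathbb EN_l^2\le6\min(1,b^{-l})$. Time reversal and Minkowski's inequality give
$$\mathbb E\widetilde X_i^2\le\Big(\sqrt6\sum_{l\le j}b^{l/2}\Big)^2\le24b^j.$$
The signs $s_i$ are independent of the walk. By Chebyshev's inequality,
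$$\Pr(x(k)\notin\Pi)\le kb^{-j-1}+24h^{10}b^j/k\le25/h\qquad\text{for }h^{11}b^j\le k\le h^{12}b^j.$$
The Cesàro averages thus have lower limit at most $6/h=0.06$ and upper limit at least $1-26/h=0.74$. ∎

### A.7 Proof of Theorem 4

We show that each ingredient of the limit is effective.

*Blocks.* Search for a loop $z$ of the advised rank. Concatenations of segments form a regular language. By (F7), we can compute their Zariski closure in $\mathrm{GL}(E)$, and then its identity component $H$. We can therefore enumerate the blocks with their probabilities. The constants in Lemma 1 are computable from its proof. For fixed $t$, this lets us approximate logarithmic moments and sufficiently small positive moments of the matrices below, with certified errors.

*Vertices and routes.* The algebra $\mathcal A$, its radical, a Wedderburn decomposition and the representations $\rho_a$ are specified by first-order conditions over the reals. Quantifier elimination finds them with real algebraic coefficients. Linear algebra then gives the routes, both on $E$ and on each $\mathcal Ay$ with $y$ rational. The advice gives the signs of the $\lambda_a$. A critical vertex is neutral exactly when $\rho_a(H)$ preserves an inner product, which is decidable.

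*Covariances.* For each vertex, search for data $r,\rho',C$ as in (F1), together with a rational $\alpha$ and an integer $t_0$ as in (F2). The conditions of (F1) on $H$ are first-order. They are thus decidable and have real algebraic witnesses.

A finite partial sum of the expectation in (F2) is semi-algebraic in $(\xi,\xi')$. The integrand is at most $N(\rho'(G_{t_0}))^{4\alpha}$, so for small $\alpha$ the remainder has a computable uniform bound that tends to zero. The strict inequality in (F2) can therefore be certified, and the search terminates.

These data make all constants in the proof of Lemma 3 computable. The covariance of $X_a(0,t)$ and $X_b(0,t)$ does not involve the exponents and is computable. The error bound in Lemma 3 then makes $\Sigma$ computable.

*The finite mass.* Only the non-escaping case with a diffusive vertex needs attention. The variable $L_M$ is a maximum of finitely many linear forms in a Gaussian vector with computable covariance. The dyadic estimate used for (9) gives $\mathbb E|L-L_M|\le CM^{-1/4}$ with a computable $C$. Thus both $\Pr(L<0)$ and $\Pr(L>0)$ can be approximated from below. They sum to one, so $q$ is computable.

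*The law of $UKV$.* Search for $t_0$ and a rational $\beta\in(0,1)$ with $\mathbb E\|G'(0,t_0)\|^\beta<1$. This makes (10) effective and gives computable tail bounds for (3). Haar integrals of polynomials in $K$ are obtained by projecting onto the $H$-fixed vectors in tensor powers of $\kappa$. Since the group is compact, these integrals determine its Haar measure effectively.

*Mixing.* The weights $p_u$ and the probabilities of the initial paths in the proof of Theorem 1 are computable, and each family sums to one. Enumerate them until the omitted mass is small enough. This approximates $\int f\,d\nu_{(x,\theta)}$.

*The need for advice.* We use the mortality reduction familiar from [21]. It is undecidable whether given integer $3\times3$ matrices $B_1,\dots,B_m$ have a zero product [20]. Let them act by left multiplication on $\mathbb R^{3\times3}$, add an identity mode, and choose modes independently and uniformly. Start at the identity matrix in the identity mode.

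If a zero product exists, it occurs almost surely, and the long-run distribution is concentrated at the origin. Otherwise, the state is always a nonzero integer vector. For $f(x,\theta)=\max(0,1-\|x\|_\infty)$, the long-run value is $1$ in the first case and $0$ in the second. An approximation to within $\frac13$ would decide mortality. ∎
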